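\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Boundary null-controllability for the beam equation with variable structural damping: the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be a bounded measurable function on $(0,\pi)$ with a positive lower bound. We study the beam equation
$$u_{tt}+u_{xxxx}-(\rho(x)u_{xt})_x=0,\qquad u(0,t)=u_{xx}(0,t)=u_{xx}(\pi,t)=0,\quad u(\pi,t)=f(t),$$
with one control $f\in H^2_0(0,T)$. For constant $\rho\le 2$, Avdonin and Edward proved null controllability in any time. We show how far this extends to variable $\rho$. It holds whenever $\rho(x)\le2$ almost everywhere, with a small-time cost between $e^{c/T}$ and $e^{C/T}$. If $\rho>2$ on a set of positive measure, a smooth perturbation with arbitrarily small support and uniform norm destroys even approximate controllability. A Baire generic such $\rho$, for the uniform norm, is not null controllable in any time.

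Two further examples show that the positive result fails if $\rho$ may vanish on an interval, or if the stiffness may vary, however small the local damping ratio.
\end{abstract}

\section{Introduction}

Let $\rho\in L^\infty(0,\pi)$ be non-negative. We consider a hinged beam driven by the displacement of one end:
\begin{eqnarray}
u_{tt}+u_{xxxx}-(\rho(x)u_{xt})_x&=&0,\quad x\in(0,\pi),\ t>0,\label{beam}\\
u(0,t)=u_{xx}(0,t)=u_{xx}(\pi,t)&=&0,\label{bc}\\
u(\pi,t)&=&f(t),\label{ctrl}\\
u(x,0)=u^0(x),\quad u_t(x,0)&=&u^1(x).\label{init}
\end{eqnarray}
In one example the stiffness will be a smooth positive function $b$ on $[0,\pi]$, and (\ref{beam}) will be replaced by
\begin{equation}
u_{tt}+(b(x)u_{xx})_{xx}-(\rho(x)u_{xt})_x=0.\label{beamb}
\end{equation}

For constant $\rho$, (\ref{beam}) is the structural damping model of Chen and Russell \cite{CR}. Avdonin and Edward \cite{AE} found that its controllability changes at $\rho=2$. The system is null controllable in any time if $0<\rho\le2$, while for $\rho>2$ the answer depends on the arithmetic of $(\rho+\sqrt{\rho^2-4})/2$. Their proofs use the explicit frequencies, and they name non-constant coefficients as a problem calling for other methods.

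When $\rho$ varies, all the Fourier modes are coupled, and it is not clear that the number 2 should keep any meaning. We prove that it remains the exact threshold, with no regularity or smallness assumption on the variation of $\rho$. We also show by examples that the other hypotheses of this result cannot be dropped.

\subsection{Main Results}

Let $V=H^2(0,\pi)\cap H^1_0(0,\pi)$ and ${\cal H}=V\times L^2(0,\pi)$, with $\|(u^0,u^1)\|_{\cal H}^2=\|u^0_{xx}\|^2+\|u^1\|^2$. Unmarked norms of functions are $L^2$ norms. Coefficients are real, while states and controls may be complex. A solution is a function $u\in C([0,T];H^2)\cap C^1([0,T];L^2)$ that satisfies $u(0,t)=0$, (\ref{ctrl}), (\ref{init}) and, in the sense of distributions in $t$,
\begin{equation}
\frac{d}{dt}\int_0^\pi\big(u_t\varphi+\rho u_x\varphi'\big)dx+\int_0^\pi bu_{xx}\varphi''dx=0,\qquad\forall\varphi\in V.\label{weak}
\end{equation}

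\begin{prop}\label{wp}
Let $(u^0,u^1)\in{\cal H}$, and let $f\in H^2(0,T)$ with $f(0)=f'(0)=0$. Then there is a unique solution, and
$$\sup_{t\le T}\big(\|u\|_{H^2}+\|u_t\|\big)\le C\big(\|(u^0,u^1)\|_{\cal H}+\|f''\|\big).$$
Here $C$ depends only on $b$ and on upper bounds for $T$ and $\|\rho\|_\infty$.
\end{prop}

A null control in time $T$ is an $f\in H^2_0(0,T)$ for which $u(\cdot,T)=u_t(\cdot,T)=0$. The system is null controllable in time $T$ if every datum in ${\cal H}$ has one. By the closed graph theorem, this is equivalent to the finiteness of the cost
$$K_\rho(T)=\sup_{\|(u^0,u^1)\|_{\cal H}\le1}\ \inf\{\|f''\|:\ f\mbox{ is a null control in time }T\},$$
which is non-increasing in $T$. The system is approximately controllable in time $T$ if the states reached from zero with $f\in H_0^2(0,T)$ are dense in ${\cal H}$. Note that ${\cal H}$ contains the space of data used in \cite{AE}.

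\begin{thm}\label{main}
Let $\rho\in L^\infty(0,\pi)$ satisfy $\rho\ge\rho_0>0$ a.e., and consider (\ref{beam})--(\ref{init}).

A) Assume $\rho\le2$ a.e. Then the system is null controllable in every time $T>0$, with controls in $C_c^\infty(0,T)$. There are positive constants $c,C,T_1$, depending only on $\rho_0$, such that
$$e^{c/T}\le K_\rho(T)\le e^{C/T},\qquad 0<T\le T_1.$$

B) Assume $\rho>2$ on a subset of positive measure of an open interval $I\subset(0,\pi)$. For every $\ep\in(0,\rho_0)$ there is a real $\phi\in C_c^\infty(I)$, with $\|\phi\|_\infty<\ep$, such that the system with damping $\rho+\phi$ is neither approximately nor null controllable in any time.

C) Let $X$ be $L^\infty(0,\pi)$ or $C[0,\pi]$, and let
$${\cal O}=\{\rho\in X:\ \operatorname{ess\,inf}\rho>0,\ \operatorname{ess\,sup}\rho>2\}.$$
For all $\rho$ in a dense $G_\delta$ subset of ${\cal O}$, the system is not null controllable in any time.
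\end{thm}

For instance, by part B, controllability can fail for a smooth positive damping that equals 1 outside a prescribed short interval and never exceeds $2+\ep$. Parts A and B immediately give the following characterization.

\begin{cor}
Let $T>0$, and let $\rho\in L^\infty(0,\pi)$ have a positive lower bound. Null controllability in time $T$ holds for all dampings in some $L^\infty$ neighborhood of $\rho$ if and only if $\operatorname{ess\,sup}\rho<2$.
\end{cor}

The next theorem concerns the other two hypotheses of part A: the positive lower bound and the constant stiffness. For constant $b$ and $\rho$, rescaling time turns (\ref{beamb}) into (\ref{beam}) with damping $\rho/\sqrt b$. We therefore call $\rho/\sqrt b$ the local damping ratio.

\begin{thm}\label{ex}
\

A) Let $0<a<\pi$ and $0<\rho_1<2$. Let $\rho=0$ on $(0,a)$ and $\rho=\rho_1$ on $(a,\pi)$. Set
$$\gamma=\frac{\sqrt{2+\rho_1}-\sqrt{2-\rho_1}}{2\sqrt2},\qquad \Lambda=\ln\frac{\sqrt{2+\rho_1}+\sqrt2}{\sqrt{2+\rho_1}-\sqrt2}.$$
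If $T<a(\pi-a)\gamma/\Lambda$, then (\ref{beam})--(\ref{init}) is not null controllable in time $T$, even for data in $\{0\}\times H^1_0(0,\pi)$.

B) For every $\ep\in(0,2]$ there is a positive real analytic $b$ such that (\ref{beamb}), (\ref{bc})--(\ref{init}), with $\rho=\ep\sqrt b$, is neither approximately nor null controllable in any time.
\end{thm}

All the proofs go through the ordinary differential equation for solutions $e^{\la t}w(x)$. In terms of the displacement, slope, moment and shear $Z=(w,p,M,Q)$, it reads
\begin{equation}
w'=p,\qquad p'=M/b,\qquad M'=Q+\la\rho p,\qquad Q'=-\la^2w.\label{ode}
\end{equation}
A {\em mode} is a non-zero solution with $w=M=0$ at both ends. It is {\em invisible} if also $Q(\pi)=0$. The control has no effect on an invisible mode. The main step in Theorem \ref{main}A is the following lower bound, which rules out such modes quantitatively.

\begin{prop}\label{low}
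Let $b=1$ and $0\le\rho\le2$ a.e. Let $\la\in\C$, and let $Z$ solve (\ref{ode}) with $Z(\pi)=(0,1,0,0)$. Then, with an absolute constant $C$,
$$|w(0)|+|M(0)|\ge e^{-C(1+|\la|^{1/2})}.$$
\end{prop}

In particular, the beam in Theorem \ref{ex}A has no invisible mode.

Earlier work is reviewed in Section 1.2. Section 2.1 treats well-posedness and modes, and Section 2.2 proves Proposition \ref{low}. Theorem \ref{main} is proved in Sections 2.3 and 2.4, and Theorem \ref{ex} in Section 2.5. Section 2.6 contains the standard facts on entire functions used in Section 2.3.

\subsection{Discussion}

The closest work is \cite{AE}, which contains the upper bound of Theorem \ref{main}A for constant $\rho$. For constant $\rho>2$, it shows that controllability fails on a dense set and, using \cite{ABGT}, that it holds almost everywhere. The obstruction there is a coincidence between two explicit families of real frequencies, and the whole beam is overdamped. In Theorem \ref{main}B the overdamped set is arbitrarily small, and $\rho$ is arbitrary elsewhere. We do not treat the Neumann problem of \cite{AE}. We only note that, with $u_x(0,t)=u_x(\pi,t)=g(t)$, the components of $u$ along $\cos 2nx$ do not depend on $g$, so Theorem 2 of that paper needs a further restriction on the data.

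Earlier boundary control results for structurally damped beams and plates are in \cite{Ha,SAI,Mi}. More recent papers treat distributed controls \cite{AEI}, fractional damping and plates \cite{AE2,AE3}, and coupled beams \cite{ES}. These works rely on a modal decomposition that the damping respects. We know of no earlier result that gives null controllability of (\ref{beam}) by one boundary control for all non-constant $\rho$ with values in $[\rho_0,2]$, even smooth ones.

For a scalar parabolic equation on an interval, null controllability with measurable coefficients is known \cite{AlE,MRR}. In that case an eigenfunction unseen by the control has zero Cauchy data, and so vanishes. Here only three of the four Cauchy data vanish, so a global argument is needed. Ours shows that a certain polynomial in two variables has no zeros in a product of half-planes. Propagating this property through elementary linear operations is the method of Lee--Yang theory \cite{LS,BB}. Its use for (\ref{ode}) appears to be new.

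The passage from Proposition \ref{low} to a control combines known tools. These are the flatness method \cite{LMR,MRR}, the use of B\'ezout identities to find a flat output (see \cite{WM}), and H\"ormander's solution of such identities with growth bounds \cite{H1}. In Theorem \ref{main}B we regard the perturbation as a control for (\ref{ode}), and use a recurrence argument familiar from bilinear control, cf.\ \cite{JQ}. Oscillating coefficients were used to obstruct the observability of waves in \cite{CZ}.

\section{Materials and Methods}

We write $\C^+$ for the open upper half-plane, and $\kappa=\kappa(\la)=1+|\la|^{1/2}$. Constants $c,C$ may change from line to line. We will use the following consequence of degree theory twice.

\medskip
\noindent{\bf (Z)} Suppose a $C^1$ map $\Gamma$ between open sets of $\R^n$ has a zero at which its differential is invertible. Let ${\cal B}$ be a small enough closed ball centered there. Then there is $\delta>0$ such that every continuous map within $\delta$ of $\Gamma$ on ${\cal B}$ has a zero in ${\cal B}$.

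\subsection{Well-posedness and modes}

{\bf Proof of Proposition \ref{wp}.}
Define ${\sf A},{\sf R}:V\to V'$ by the forms $\int bv''\varphi''$ and $\int\rho v'\varphi'$. Let
$${\cal L}(y,z)=(z,-{\sf A}y-{\sf R}z),\qquad {\rm Dom}\,{\cal L}=\{(y,z)\in V\times V:\ {\sf A}y+{\sf R}z\in L^2\}.$$
This operator is dissipative for the energy $\int b|y''|^2+|z|^2$, and $1-{\cal L}$ is onto by the Lax--Milgram lemma. Hence it generates a contraction semigroup for that energy.

Let $h=x/\pi$, and define $h_1\in V$ by $\langle{\sf A}h_1,\varphi\rangle=\int\rho h'\varphi'$. The substitution $y=u-fh+f'h_1$, $z=u_t-f'h$ turns the problem into
$$(y,z)_t={\cal L}(y,z)+f''(t)\,(h_1,-h),\qquad (y,z)(0)=(u^0,u^1).$$
Duhamel's formula gives a solution and the estimate. If $u$ is a solution with zero data and $f=0$, then $(\int_0^tu,\,u)$ is a classical solution of the homogeneous equation starting from zero. Thus $u=0$. $\Box$

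\medskip
If $Z$ solves (\ref{ode}) and $\varphi\in H^2(0,\pi)$, integration by parts gives
\begin{equation}
\int_0^\pi\big(\la^2w\varphi+\la\rho w'\varphi'+bw''\varphi''\big)dx=\big[M\varphi'-Q\varphi\big]_0^\pi.\label{green}
\end{equation}
Given a mode and a solution $u$, set
\begin{equation}
E(t)=\int_0^\pi\big(u_tw+\la uw+\rho u_xw'\big)dx.\label{E}
\end{equation}
Taking $\varphi=w$ in (\ref{weak}) and $\varphi=u(\cdot,t)$ in (\ref{green}), we obtain
\begin{equation}
E'=\la E+Q(\pi)f.\label{E'}
\end{equation}
For a mode, $w\not\equiv0$. So $E$ is a non-zero continuous functional of the state, and it equals $\|w\|^2$ at the state $(0,\bar w)$. Since $\|f\|_{L^1}\le T^{5/2}\|f''\|$, we have proved:

\begin{lem}\label{mode}
If there is an invisible mode, the system is neither approximately nor null controllable in any time. For any mode with $\re\la\le0$, every null control for the datum $(0,\bar w)$ satisfies
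$$e^{T\re\la}\|w\|^2\le T^{5/2}|Q(\pi)|\,\|f''\|.$$
\end{lem}

\subsection{The lower bound for $\rho\le2$}

In this subsection $b=1$, $0\le\rho\le2$, and all constants are absolute. Let $\Phi(x,\la)$ be the fundamental matrix of (\ref{ode}) that equals the identity at $x=0$. It is entire in $\la$. The vector $(w,p/\kappa,M/\kappa^2,Q/\kappa^3)$ solves a system whose matrix has norm at most $C\kappa$. Gronwall's and Cauchy's inequalities therefore give
\begin{equation}
\|\Phi(\cdot,\la)\|_{W^{1,\infty}}+\|\Phi(\cdot,\la)^{-1}\|_{W^{1,\infty}}+\|\pa_\la\Phi(\cdot,\la)\|_{\infty}\le e^{C\kappa}.\label{growth}
\end{equation}

Set $U=(\la w,M)$ and $J=(-Q,\la p)$. Then (\ref{ode}) implies
\begin{equation}
U'=B_{\rho(x)}J,\qquad J'=\la U,\qquad\mbox{where }B_r=\begin{pmatrix}0&1\\-1&r\end{pmatrix}.\label{UJ}
\end{equation}
For $W\in\C^2$ write $W[\xi]=\xi W_1+W_2$. Call a pair $(U,J)\in\C^2\times\C^2$ {\em stable} if
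$$P(\xi,\zeta):=U[\xi]+\zeta J[\xi]\ne0\qquad\mbox{for all }\xi,\zeta\in\C^+.$$
By Hurwitz's theorem, a non-zero limit of stable pairs is stable.

\begin{lem}\label{stab}
Let $\im\la\le0$, and let $(U,J)$ solve (\ref{UJ}). If $(U(0),J(0))$ is stable, then for every $x\in[0,\pi]$ the pair $(U(x),J(x))$ is stable, and $\im(J_2\bar J_1)(x)\ge0$.
\end{lem}

Proof: Consider first a fixed stable pair with $J\ne0$. Since $J[\xi]=\lim_{\zeta\to i\infty}P/\zeta$, Hurwitz's theorem shows that $J[\xi]$ has no zero in $\C^+$. Thus $J$ is a multiple of $(0,1)$, or of $(1,\alpha)$ with $\im\alpha\ge0$. In particular, every stable pair satisfies $\im(J_2\bar J_1)\ge0$. Also $\im(U[\xi]/J[\xi])\ge0$ on $\C^+$, since otherwise $\zeta=-U[\xi]/J[\xi]$ would give a zero of $P$.

We claim that for $h>0$ and $0\le r\le2$ the two maps
\begin{equation}
(U,J)\mapsto(U+hB_rJ,\,J),\qquad (U,J)\mapsto(U,\,J+h\la U)\label{steps}
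\end{equation}
preserve stability. For the first map we may assume $J\ne0$. The new polynomial is
$$J[\xi]\Big(\frac{U[\xi]}{J[\xi]}+h\,q(\xi)+\zeta\Big),\qquad q(\xi)=\frac{(B_rJ)[\xi]}{J[\xi]},$$
so it suffices to show that $\im q\ge0$ on $\C^+$. If $J=(0,1)$, then $q=\xi+r$. If $J=(1,\alpha)$, then $q=(\alpha\xi+r\alpha-1)/(\xi+\alpha)$, and
$$|\xi+\alpha|^2\,\im q=(\im\alpha)\big(|\xi|^2+r\re\xi+1\big)+(\im\xi)\big(|\alpha|^2-r\re\alpha+1\big).$$
Both terms are non-negative because $|r|\le2$. This is where the threshold enters.

For the second map, define $\zeta_1$ by $1/\zeta_1=1/\zeta+h\la$. Then $\zeta_1\in\C^+$, and the new polynomial is $(\zeta/\zeta_1)P(\xi,\zeta_1)\ne0$. This proves the claim.

Now divide $[0,x]$ into $n$ intervals of length $h$. On each of them, the transfer matrix of (\ref{UJ}) differs by $O(h^2)$ from the composition of the maps (\ref{steps}), with $r$ the mean of $\rho$ on that interval. Letting $n\to\infty$, we see that $(U(x),J(x))$ is a limit of stable pairs. It is non-zero, so it is stable. $\Box$

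\medskip
{\bf Proof of Proposition \ref{low}.}
The function $(-w,p,-M,Q)(\pi-x)$ solves (\ref{ode}) with damping $\rho(\pi-x)$. So we may instead assume $Z(0)=(0,1,0,0)$, and must bound
$$d(\la)=|w(\pi)|+|M(\pi)|$$
from below. Since $w(0)=0$, $w'(0)=1$ and $|w''|\le e^{C\kappa}$, we have $\|w\|\ge e^{-C\kappa}$.

{\em Step 1: non-real $\la$.} By conjugation we may assume $\im\la<0$. At $x=0$ we have $P=\la\zeta$, so Lemma \ref{stab} applies. By (\ref{UJ}),
$$\frac{d}{dx}\im\big(U_1\bar J_1+U_2\bar J_2\big)=2\im(J_2\bar J_1)+|\im\la|\,|U|^2\ge|\im\la|\,|\la|^2|w|^2.$$
Integrating gives $|U(\pi)|\,|J(\pi)|\ge|\im\la|^3\|w\|^2$. With (\ref{growth}), this yields
\begin{equation}
d(\la)\ge|\im\la|^3e^{-C\kappa}.\label{nonreal}
\end{equation}

{\em Step 2: real $\la\neq 0$.} We show that
\begin{equation}
d(\la)\ge\la^2e^{-C\kappa}.\label{real}
\end{equation}
Now $Z$ is real, and (\ref{green}) with $\varphi=w$ gives
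$$\int_0^\pi\big(\la^2w^2+\la\rho p^2+M^2\big)dx=(Mp-Qw)(\pi).$$
For $\la>0$ this implies (\ref{real}). For $\la=-s<0$, put $y=M+sw$. One more integration by parts gives
$$N^2:=\int_0^\pi\big(y^2+s(2-\rho)p^2\big)dx=(Mp-Qw+2swp)(\pi)\le e^{C\kappa}d(\la).$$
We have $y'=(Q-sp)+s(2-\rho)p$ and $(Q-sp)'=-sy$. Hence
$$y'(x)=-s-s\int_0^xy+s(2-\rho(x))p(x).$$
Integrate this against a fixed function in $C_c^\infty(0,\pi)$ of integral 1. Since $\|y\|\le N$ and $s\|(2-\rho)p\|\le\sqrt{2s}\,N$, we get $s\le C(1+s)N$. This proves (\ref{real}).

{\em Step 3: conclusion.} By (\ref{growth}), $|d(\la)-d(\mu)|\le|\la-\mu|e^{C\kappa(\la)}$ whenever $|\mu|\le|\la|$. Since $d(0)=\pi$, we have $d\ge1$ on a fixed disc about 0. With (\ref{real}), this gives $d\ge e^{-C_1\kappa}$ on $\R$. Taking $\mu=\re\la$, we obtain $d(\la)\ge\frac12e^{-C_1\kappa}$ when $|\im\la|\le e^{-C_2\kappa}$, provided $C_2$ is large. For all other $\la$, apply (\ref{nonreal}). $\Box$

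\subsection{Control in the case $\rho\le2$}

{\bf Proof of Theorem \ref{main}, part A.}
We may assume $T\le1$. All constants depend only on $\rho_0$.

{\em Step 1: the free solution is analytic in time.} This is a case of \cite{CT}; we give a direct argument to track the constants. The map $(u,u_t)\mapsto{\bf U}=(u_t,u_{xx})$ is an isometry of ${\cal H}$ onto $(L^2)^2$. It turns ${\cal L}$ into
$${\bf U}\mapsto(D{\bf U}_x)_x,\qquad D=\begin{pmatrix}\rho&-1\\1&0\end{pmatrix},$$
with domain $\{{\bf U}\in(H_0^1)^2: D{\bf U}_x\in(H^1)^2\}$. Let $\sigma=\rho_0/4$ and
$$S=\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix}\ge\frac12,\qquad\mbox{so that}\qquad \frac{SD+(SD)^T}2=\begin{pmatrix}\rho-\sigma&-\sigma\rho/2\\-\sigma\rho/2&\sigma\end{pmatrix}.$$
The last matrix has trace $\rho\in(0,2]$ and determinant at least $\rho_0^2/8$, so it is uniformly positive. Thus, for the inner product $\int\langle S{\bf U},{\bf W}\rangle$, the operator $-{\cal L}$ is associated with the bounded coercive form $\int\langle SD{\bf U}_x,{\bf W}_x\rangle$ on $(H^1_0)^2$. The semigroup is therefore holomorphic and bounded in a sector depending only on $\rho_0$.

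Let $u$ be the solution with $f=0$ and data of norm 1, and set
$${\bf Z}=(u,\ u_x,\ u_{xx},\ u_{xxx}-\rho u_{xt}).$$
Within distance $cT$ of $[T/4,T]$, this is a holomorphic function of $t$ with values in $H^1(0,\pi)^4$, of norm at most $C/T$. We use the norms $\|\cdot\|_\ep$ and the operators $G(\pa_t)$ of Section 2.6. By Lemma \ref{calc}C, $\|{\bf Z}\|_\ep\le e^{C_\ep/T}$ for every $\ep>0$.

{\em Step 2: one scalar function determines the free solution.} Write (\ref{ode}) as $Z'={\bf A}(x,\la)Z$. Then ${\bf Z}_x={\bf A}(x,\pa_t){\bf Z}$. By (\ref{growth}), Lemma \ref{calc} applies to $\Phi$ and $\Phi^{-1}$. Since $\pa_x\Phi^{-1}=-\Phi^{-1}{\bf A}$, termwise differentiation shows that $\Phi^{-1}(x,\pa_t){\bf Z}$ does not depend on $x$. Now ${\bf Z}(0,t)$ has the form $(0,p_0(t),0,q_0(t))$. Hence
\begin{equation}
{\bf Z}=Z_1(x,\pa_t)p_0+Z_2(x,\pa_t)q_0,\label{rep}
\end{equation}
where $Z_j=(w_j,p_j,M_j,Q_j)$ solves (\ref{ode}) with $Z_1(0)=(0,1,0,0)$ and $Z_2(0)=(0,0,0,1)$.

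Let $F_j(\la)=M_j(\pi,\la)$. The condition $u_{xx}(\pi,t)=0$ becomes
\begin{equation}
F_1(\pa_t)p_0+F_2(\pa_t)q_0=0.\label{rel}
\end{equation}
Let $Z$ be as in Proposition \ref{low}. By (\ref{ode}), the quantity $Qw_j-wQ_j+pM_j-Mp_j$ does not depend on $x$. Comparing its values at the two ends gives $F_1=-M(0)$ and $F_2=-w(0)$. Therefore
$$e^{-C\kappa}\le|F_1|+|F_2|\le e^{C\kappa}.$$
By Lemma \ref{bez}, there are entire $G_1,G_2$ with $|G_j|\le e^{C\kappa}$ and $F_1G_1+F_2G_2=1$. Define
$$y=G_2(\pa_t)p_0-G_1(\pa_t)q_0,\qquad Y(x,\la)=F_2(\la)Z_1(x,\la)-F_1(\la)Z_2(x,\la).$$
By (\ref{rel}), $F_2(\pa_t)y=p_0$ and $-F_1(\pa_t)y=q_0$. So (\ref{rep}) says that ${\bf Z}=Y(x,\pa_t)y$.

{\em Step 3: the control.} Let $L$ be a constant for which (\ref{taylor}) holds for $G_1$, $G_2$ and $Y$, the last with values in $(W^{1,\infty})^4$. Fix $\ep=1/(64L)$, and take the cutoff $\chi$ of Lemma \ref{calc}D. By that lemma, $\|y\|_{4\ep}\le e^{C/T}$ and $\|\chi y\|_{8\ep}\le e^{C/T}$. Hence
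$$\tilde{\bf Z}=Y(x,\pa_t)(\chi y)\qquad\mbox{satisfies}\qquad\|\tilde{\bf Z}\|_{32\ep}\le e^{C/T}.$$
For every $\la$, the function $Y$ solves (\ref{ode}) with $w(0)=M(0)=M(\pi)=0$. So the first component $\tilde u$ of $\tilde{\bf Z}$ satisfies (\ref{beam}) and (\ref{bc}) for $T/4\le t\le T$. It equals $u$ for $t\le T/2$ and vanishes for $t\ge3T/4$. Extend it by $u$ to $[0,T/4]$. Then $f=\tilde u(\pi,\cdot)\in C_c^\infty(0,T)$ is a null control, and $\|f''\|\le e^{C/T}$.

{\em Step 4: the lower bound on the cost.} We use a weighted estimate of Davies--Gaffney type. Let $u$ now be the solution with zero data and $f\in C_c^\infty(0,T)$. It is smooth in $t$, with ${\bf U}_t=(D{\bf U}_x)_x$, ${\bf U}(0,t)=0$ and $\|{\bf U}\|\le C\|f''\|$. For $\mu\ge1$, set $\eta=e^{\mu(\pi-x)}-1$ and $W(t)=\int\eta^2\langle S{\bf U},{\bf U}\rangle dx$. Since $\eta(\pi)=0$ and $\eta'=-\mu(\eta+1)$, coercivity gives
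$$W'=-2\re\int_0^\pi\langle SD{\bf U}_x,\ \eta^2{\bf U}_x+2\eta\eta'{\bf U}\rangle dx\le C\int_0^\pi(\eta')^2|{\bf U}|^2dx\le C_3\mu^2\big(W+\|f''\|^2\big).$$
Thus $W(T)\le e^{C_3\mu^2T}\|f''\|^2$. On $(0,\pi/2)$ we have $\eta\ge e^\mu$. For small $T$ we may take $\mu=1/(C_3T)$, which gives
\begin{equation}
\|u_t(\cdot,T)\|^2_{L^2(0,\pi/2)}\le2e^{-1/(C_3T)}\|f''\|^2.\label{gaf}
\end{equation}
By density this holds for all $f\in H_0^2(0,T)$.

Fix a real $\psi\in C_c^\infty(0,\pi/2)$ with $\|\psi\|=1$, and let $v$ be the free solution with datum $(0,\psi)$. Then $\|v\|\le t$ and $\|v_{xx}\|\le1$, so $\|v_x\|\le\sqrt t$. By (\ref{weak}), $\int v_t(x,T)\psi\,dx=1+O(\sqrt T)$. A null control for this datum must produce $u_t(\cdot,T)=-v_t(\cdot,T)$. So (\ref{gaf}) gives $\|f''\|\ge e^{c/T}$ for small $T$. $\Box$

\subsection{Loss of control when $\rho$ exceeds 2}

{\bf Proof of Theorem \ref{main}, part B.}
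By Lemma \ref{mode}, it suffices to create an invisible mode. Let $x_0\in I$ be a Lebesgue point of $\rho$ with value $\rho_*>2$. For $\la=-k^2$, $k>0$, set
$$z(y)=(w,\ p/k,\ M/k^2,\ Q/k^3)(x_0+y/k).$$
Then (\ref{ode}) becomes
\begin{equation}
z'=Az+\big(\rho(x_0+y/k)-\rho_*\big)Nz,\label{scaled}
\end{equation}
where $Az=(z_2,\,z_3,\,z_4-\rho_*z_2,\,-z_1)$ and $Nz=-z_2e_3$. Here $e_1,\dots,e_4$ is the standard basis of $\R^4$.

Let $z_k^-$ be a real solution of (\ref{scaled}) with $w=M=0$ at $x=0$. Let $z_k^+$ be a real solution with $w=M=Q=0$ at $x=\pi$. Normalize them to have length 1 at $y=0$, and fix a sequence $k\to\infty$ along which $z_k^\pm(0)\to z^\pm$. We will perturb $\rho$ so as to join $z_k^-$ to $z_k^+$.

{\em Step 1: a transitive group.} The characteristic polynomial of $A$ is $\mu^4+\rho_*\mu^2+1$. Since $\rho_*>2$, its roots are distinct and purely imaginary. Hence
$$N(y)=e^{-yA}Ne^{yA}$$
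is bounded, uniformly continuous and almost periodic.

We claim that for $z\ne0$ the vectors $N(y)z$, $y\in\R$, span $\R^4$. For a non-zero linear form $\ell$,
$$\ell(N(y)z)=-(e^{yA}z)_2\;\ell(e^{-yA}e_3).$$
The first factor is not identically zero: if $z'=Az$ and $z_2\equiv0$, then $z_3$, $z_4$ and $z_1$ vanish in turn. The second is not identically zero, because $Ae_3=e_2$, $Ae_2=e_1-\rho_*e_3$ and $Ae_1=-e_4$. Both factors are analytic, so the claim follows.

Consequently, for each $z\ne0$ there are $y_1,\dots,y_4$ such that
\begin{equation}
t=(t_1,\dots,t_4)\mapsto e^{t_4N(y_4)}\cdots e^{t_1N(y_1)}z\label{chart}
\end{equation}
has invertible differential at $t=0$. So the group generated by the matrices $e^{\tau N(y)}$, $\tau,y\in\R$, has open orbits in $\R^4\setminus\{0\}$. This set is connected, so there is only one orbit.

Choose $y_1,\dots,y_4$ as in (\ref{chart}) for $z=z^-$. Choose fixed $t_j,y_j$, $5\le j\le m$, with $e^{t_mN(y_m)}\cdots e^{t_5N(y_5)}z^-=z^+$. Then
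$$\Gamma(t)=e^{t_mN(y_m)}\cdots e^{t_1N(y_1)}z^--z^+,\qquad t\in\R^4,$$
vanishes at $t=0$ and has invertible differential there. Let ${\cal B}$ and $\delta$ be given by (Z).

{\em Step 2: realization by a small coefficient.} Let $\eta>0$. By almost periodicity and uniform continuity, each open set
$$\Omega_j=\{y>0:\ |N(y)-N(y_j)|<\eta\}$$
has infinite measure. So there are $\psi_j\in C_c^\infty(\Omega_j)$ with $0\le\psi_j\le\eta$ and $\int\psi_j=1$, such that the support of $\psi_j$ lies to the left of that of $\psi_{j+1}$. Let $(0,R)$ contain all these supports, and set $\Psi_t=\sum_{j=1}^mt_j\psi_j$.

Let $z_t$ solve $z'=(A+\Psi_tN)z$ with $z(0)=z^-$. Then $\zeta=e^{-yA}z_t$ solves $\zeta'=\Psi_t(y)N(y)\zeta$. For $t\in{\cal B}$, the coefficient of this equation is bounded in $L^1$ independently of $\eta$. It differs by $O(\eta)$ in $L^1$ from $\sum t_j\psi_j(y)N(y_j)$, whose transfer matrix over $[0,R]$ is $e^{t_mN(y_m)}\cdots e^{t_1N(y_1)}$. By Gronwall's inequality, we can fix $\eta$, and with it $R$, so that
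\begin{equation}
\|\Psi_t\|_\infty<\ep,\qquad\big|e^{-RA}z_t(R)-z^+-\Gamma(t)\big|\le\delta/2,\qquad\forall t\in{\cal B}.\label{close}
\end{equation}

{\em Step 3: matching.} Set $\phi_{k,t}(x)=\Psi_t(k(x-x_0))$. For large $k$ it belongs to $C_c^\infty(I)$. Let $z_{k,t}$ solve (\ref{scaled}) with $\rho+\phi_{k,t}$ in place of $\rho$, and with $z_{k,t}(0)=z_k^-(0)$. Since $x_0$ is a Lebesgue point, $\rho(x_0+y/k)\to\rho_*$ in $L^1(0,R)$. Hence
$$z_k^+(R)\to e^{RA}z^+,\qquad z_{k,t}(R)\to z_t(R)\quad\mbox{uniformly for }t\in{\cal B}.$$
By (\ref{close}), for large $k$ the continuous map $t\mapsto e^{-RA}\big(z_{k,t}(R)-z_k^+(R)\big)$ is within $\delta$ of $\Gamma$. So it vanishes at some $t\in{\cal B}$. The function equal to $z_k^-$ for $y\le0$, to $z_{k,t}$ on $[0,R]$, and to $z_k^+$ for $y\ge R$ gives an invisible mode for the damping $\rho+\phi_{k,t}$. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}, part C.}
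The set ${\cal O}$ is open in $X$. By the preceding proof, the dampings with an invisible mode are dense in it. Let $\rho$ be one of them, with the mode normalized by $\|w\|=1$, and fix $T$.

Let $\tilde\rho\in{\cal O}$ be close to $\rho$. Suppose $f$ is a null control for the damping $\tilde\rho$ and the datum $(0,\bar w)$, with solution $u$. Define $\tilde E$ by (\ref{E}) with $\tilde\rho$ in place of $\rho$. The computation that gave (\ref{E'}) now gives
$$\tilde E'=\la\tilde E+\la\int_0^\pi(\rho-\tilde\rho)u_xw'dx,\qquad\tilde E(0)=1,\quad\tilde E(T)=0.$$
By Proposition \ref{wp}, $1\le C\|\rho-\tilde\rho\|_\infty(1+\|f''\|)$, with $C$ independent of $\tilde\rho$ and $f$. Hence $K_{\tilde\rho}(T)\to\infty$ as $\tilde\rho\to\rho$.

It follows that for each integer $n\ge1$ the set $\{\rho\in{\cal O}:K_\rho(n)>n\}$ contains an open dense set. By Baire's theorem, the intersection of these open sets is a dense $G_\delta$. On it, $K_\rho(T)\ge K_\rho(n)>n$ for all $n\ge T$. So $K_\rho(T)=\infty$ for every $T$. $\Box$

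\subsection{Vanishing damping and variable stiffness}

{\bf Proof of Theorem \ref{ex}, part A.}
Let $\la=-ik^2$. On an interval where $\rho$ is constant, (\ref{ode}) has the solutions
$$(w,\ p/k,\ M/k^2,\ Q/k^3)=e^{k\mu x}v(\mu),\qquad v(\mu)=(1,\mu,\mu^2,\mu^{-1}),$$
where $\mu^4+i\rho\mu^2-1=0$. For $\rho=0$ the roots are $\pm1,\pm i$. Write $\rho_1=2\cos\theta$ with $0<\theta<\pi/2$. For $\rho=\rho_1$ the roots are $\pm\nu_1,\pm\nu_2$, where
$$\nu_1=e^{-i(\pi/4+\theta/2)},\qquad\nu_2=e^{-i(\pi/4-\theta/2)},\qquad\re\nu_2>\re\nu_1=\gamma.$$
The conditions at both ends hold for
$$w=\begin{cases}2ic_3\sin kx+2c_4e^{-ka}\sinh kx,&x<a,\\ 2\sum_{j=1}^2c_je^{-k\nu_j(\pi-a)}\sinh\big(k\nu_j(\pi-x)\big),&x>a.\end{cases}$$
This gives a mode when $(c_j)\neq0$ and $Z$ is continuous at $a$. Continuity is a linear system for $(c_j)$ whose matrix is entire in $k$. As $\re k\to+\infty$ in a horizontal strip, its columns are, up to errors tending uniformly to zero,
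\begin{equation}
-v(-\nu_1),\qquad-v(-\nu_2),\qquad e^{ika}v(i)-e^{-ika}v(-i),\qquad v(1).\label{cols}
\end{equation}
By Vandermonde's formula, the determinant of (\ref{cols}) is a non-zero constant times
$$e^{ika}g(i)-e^{-ika}g(-i),\qquad g(\mu)=\mu^{-1}(\mu-1)(\mu+\nu_1)(\mu+\nu_2).$$
Moreover,
$$\Big|\frac{g(i)}{g(-i)}\Big|=\tan\Big(\frac\pi8-\frac\theta4\Big)\tan\Big(\frac\pi8+\frac\theta4\Big)=\frac{\cos(\theta/2)-\cos(\pi/4)}{\cos(\theta/2)+\cos(\pi/4)}=e^{-\Lambda}.$$
So the zeros of this determinant are $k_*+n\pi/a$, $n\in\mathbb Z$, where $\im k_*=-\Lambda/(2a)$. By Rouch\'e's theorem there are modes with $k_n=k_*+n\pi/a+o(1)$ as $n\to+\infty$. For them,
$$\re\la_n=2\re k_n\,\im k_n=-(\Lambda/a+o(1))\re k_n.$$

Normalize $\sum|c_j|^2=1$. The first, second and fourth columns in (\ref{cols}) are independent, so $|c_3|\ge c>0$ for large $n$. Hence
$$\|w\|\ge c,\qquad\|w\|_{H^1}\le Cn,\qquad|Q(\pi)|\le Cn^3e^{-\gamma(\pi-a)\re k_n}.$$
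Suppose all data in $\{0\}\times H^1_0$ have null controls in time $T$. By the closed graph theorem, these can be chosen with $\|f''\|\le C\|u^1\|_{H^1}$. Lemma \ref{mode} then gives
$$e^{-(T\Lambda/a+o(1))\re k_n}\le Cn^4e^{-\gamma(\pi-a)\re k_n}.$$
Letting $n\to\infty$, we obtain $T\ge a(\pi-a)\gamma/\Lambda$. $\Box$

\medskip
{\bf Proof of Theorem \ref{ex}, part B.}
We choose $b$ so that the homogenized beam has damping close to $5/2$, one of the exceptional values found in \cite{AE}. Let $I_0(\tau)$ be the mean of $e^{\tau\cos y}$ over a period. For $\tau\ge0$ and an integer $n$, set
$$b(x)=I_0(2\tau)e^{2\tau\cos nx},\qquad\rho=\ep\sqrt b.$$
The mean of $1/b$ is 1. The mean of $\rho$ is $\bar\rho(\tau)=\ep I_0(2\tau)^{1/2}I_0(\tau)$, which increases strictly from $\ep$ to $\infty$. For $(k_1,k_2)$ near $(2,1)$ we can therefore define $\la$ and $\tau$, continuously, by
$$\la=-k_1k_2,\qquad\bar\rho(\tau)=k_1/k_2+k_2/k_1.$$
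Solve (\ref{ode}) with $Z(\pi)=(0,1,0,0)$, and set $\Gamma_n(k_1,k_2)=(w(0),M(0))\in\R^2$.

As $n\to\infty$, the coefficients of (\ref{ode}) stay bounded, and their primitives converge to those of their means, uniformly in $x,k_1,k_2$. By an integration by parts and Gronwall's inequality, the solutions converge uniformly to the solution for $b=1$ and $\rho=\bar\rho(\tau)$. That solution is
$$w=\frac{k_1\sin k_1(x-\pi)-k_2\sin k_2(x-\pi)}{k_1^2-k_2^2}.$$
So, uniformly near $(2,1)$,
$$\Gamma_n\to\Gamma=\frac1{k_1^2-k_2^2}\begin{pmatrix}-k_1&k_2\\k_1^3&-k_2^3\end{pmatrix}\begin{pmatrix}\sin\pi k_1\\\sin\pi k_2\end{pmatrix}.$$
The matrix is invertible, so $\Gamma$ vanishes at $(2,1)$ with invertible differential. By (Z), $\Gamma_n$ has a zero for large $n$. This zero gives an invisible mode, and Lemma \ref{mode} applies. $\Box$

\subsection{Entire functions and operators of infinite order}

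The first lemma is a case of \cite{H1}. We include the proof to make the constants uniform.

\begin{lem}\label{bez}
Let $F_1,F_2$ be entire, with $e^{-C_0\kappa}\le|F_1|+|F_2|\le e^{C_0\kappa}$. Then there are entire $G_1,G_2$ with $F_1G_1+F_2G_2=1$ and $|G_j|\le e^{C\kappa}$, where $C$ depends only on $C_0$.
\end{lem}

Proof: Let $\gamma_j=\bar F_j/(|F_1|^2+|F_2|^2)$ and $g=\gamma_1\bar\pa\gamma_2-\gamma_2\bar\pa\gamma_1$. Then $|g|\le e^{C\kappa}$, $F_2g=-\bar\pa\gamma_1$ and $F_1g=\bar\pa\gamma_2$. We use \cite[Theorem 4.4.2]{H2}: if $\omega$ is subharmonic on $\C$ and $\int|g|^2e^{-\omega}<\infty$, there is $v$ with $\bar\pa v=g$ and
$$\int_\C|v|^2e^{-\omega}(1+|\la|^2)^{-2}\le\int_\C|g|^2e^{-\omega}.$$
Take for $\omega$ a large multiple of $|\la|^{1/2}$. Then $G_1=\gamma_1+F_2v$ and $G_2=\gamma_2-F_1v$ are entire and satisfy the identity. The pointwise bound follows from the mean value inequality on unit discs. $\Box$

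\medskip
Let $G(\la)=\sum g_j\la^j$ be entire, with values in a Banach space with norm $|\cdot|$, and suppose $|G(\la)|\le e^{C\kappa}$. Cauchy's inequality on $|\la|=(2j/C)^2$ gives
\begin{equation}
|g_j|\le L^{j+1}/(2j)!,\label{taylor}
\end{equation}
with $L$ depending only on $C$. For $T\le1$ and a smooth, possibly vector valued, function $y$ on $[T/4,T]$, set
$$\|y\|_\ep=\sup_{j\ge0}\ \sup_t\frac{|y^{(j)}(t)|}{\ep^j(2j)!},\qquad G(\pa_t)y=\sum_{j\ge0}g_jy^{(j)}.$$

\begin{lem}\label{calc}
Let $\ep>0$.

A) If $8L\ep\le1$, then $\|G(\pa_t)y\|_{4\ep}\le2L\|y\|_\ep$. If $G$ and $H$ both satisfy (\ref{taylor}), $32L\ep\le1$ and $\|y\|_\ep<\infty$, then $G(\pa_t)H(\pa_t)y=(GH)(\pa_t)y$.

B) $\|y_1y_2\|_{2\ep}\le\|y_1\|_\ep\|y_2\|_\ep$.

C) If $y$ is holomorphic and bounded by $1$ within distance $cT$ of $[T/4,T]$, then $\|y\|_\ep\le e^{1/(c\ep T)}$.

D) There is a smooth $\chi$, equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$, with $\|\chi\|_\ep\le e^{C_\ep/T}$.
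\end{lem}

Proof: Since $(2j+2m)!\le4^{j+m}(2j)!(2m)!$, we have
$$\sum_j|g_j|\,|y^{(j+m)}|\le L\|y\|_\ep(4\ep)^m(2m)!\sum_j(4L\ep)^j.$$
This gives the estimate in part A. It also shows that the double series for the composition converges absolutely, so it may be rearranged. Part B follows from Leibniz's rule. Part C follows from Cauchy's inequality, together with $(c\ep T)^{-j}\le j!\,e^{1/(c\ep T)}$ and $(j!)^2\le(2j)!$.

For part D, let $\vartheta(t)=e^{-6/(\ep t)}$ for $t>0$, and $\vartheta(t)=0$ otherwise. On the circle $|z-t|=t/2$ we have $\re(1/z)\ge2/(3t)$. Hence
$$|\vartheta^{(j)}(t)|\le j!\,(2/t)^je^{-4/(\ep t)}\le(j!)^2(\ep/2)^j.$$
By part B, the function $\beta(t)=\vartheta(t-T/2)\vartheta(3T/4-t)$ satisfies $\|\beta\|_\ep\le1$. Also $\int\beta\ge(T/8)e^{-192/(\ep T)}$. We take $\chi(t)=\int_t^T\beta\big/\int_0^T\beta$. $\Box$

\section{Conclusions}

For a beam of constant stiffness with uniformly positive damping, the condition $\rho\le2$ of Avdonin and Edward is sufficient for null controllability for all measurable $\rho$, and the order $1/T$ of the exponent in the cost cannot be improved. Any damping that violates the condition on a set of positive measure is a uniform limit of uncontrollable ones. Neither the positive lower bound on $\rho$ nor the constancy of the stiffness can be removed.

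Three questions are left open. First, the perturbations in Theorem \ref{main}B are small in the uniform norm only, and we have not described the dampings that stay controllable under perturbations small in $C^k$. Second, Theorem \ref{main}C concerns category, not measure. One may ask whether, for a fixed profile $\rho$, the damping $\tau\rho$ is null controllable for almost every $\tau>0$, as it is for constant profiles. Third, Theorem \ref{ex}A only bounds the minimal control time from below, and we have not determined its value or whether it is finite.

\end{document}
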